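\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GFT}{\mathrm{GFT}}
\title{Sharp thresholds for online trading without a free item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary who owns no items meets $n$ buyers and $n$ sellers in random order, with adversarial values in $[0,1]$. We allow it an additive loss of $\delta$ in expectation and determine, as $\delta\to0$, the best competitive ratio for gain from trade as a function of the unknown number $z$ of efficient trades. For $z=o(n)$ the ratio is the length of the interval $\{x: x\ln(1/x)\ge \ln(1/\delta)/z\}$, so trading becomes possible at $z=e\ln(1/\delta)$. If every profitable trade gains at least $\delta^{o(1)}$, the threshold is of smaller order, and we determine the ratio in that case too.
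\end{abstract}

\section{Introduction}

Koutsoupias and Lazos \cite{KL} introduced a two-sided secretary problem. Buyers and sellers of identical items arrive in random order. An intermediary posts a price to each of them and stores what it buys for later buyers. They showed that an intermediary who starts with nothing cannot approximate the gain from trade, because one unsold item can outweigh all profitable trades. They therefore gave it a free item. This yields a ratio of $1/1434$, and of $1/17$ when the number of efficient trades is known to be large.

The free item pays for an accident that should be rare in an active market. We ask how rare it can be made. \emph{If the intermediary gets no item and may lose at most $\delta$ in expectation on any input, how many efficient trades must a market have before it can do anything useful, and how well can it do from then on?} The additive term is part of the definition of competitiveness in \cite{KL}, but plays no role in their impossibility result. With values up to $U$ and an additive constant of $1$, our parameter is $\delta=1/U$.

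The answer involves the classical secretary curve $x\ln(1/x)$. Suppose that there are $z\ll n$ efficient trades and that a fraction $x$ of the agents has arrived. The intermediary has seen about $xz$ buyers above the clearing price, and it has to consider that there may be no others. In a market with only $xz$ such buyers, all of them come this early with probability $x^{xz}$. A purchase should therefore be affordable when $x^{xz}\le\delta$, that is, when $z\,x\ln(1/x)\ge\ln(1/\delta)$. Early on there is too little evidence, and later there is too little time. We prove that this calculation gives the exact limiting ratio.

\subsection{Our results}

Throughout, values lie in $[0,1]$ and $L=\ln(1/\delta)$. Let $\theta=z/n$, let $H$ be the binary entropy in nats, and define
\[
g_\theta(x)=\frac{H(\theta x)-xH(\theta)}{\theta},\qquad g_0(x)=x\ln\frac1x,\qquad
\Phi_\theta(\lambda)=\bigl|\{x\in[0,1]:g_\theta(x)\ge\lambda\}\bigr| .
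\]
We show that the optimal ratio is $\Phi_\theta(L/z)\pm o(1)$ as $\delta\to0$, uniformly in $n$ and $z$ (Theorems~\ref{thm:alg} and~\ref{thm:hard}). A single deterministic posted-price algorithm attains it for all $z$ at once. This algorithm only compares values, always sells above its purchase price, and ends with an empty stock with probability at least $1-\delta$. The matching bound holds for randomized algorithms that see each value before deciding.

The ratio has a threshold at
\[
z=L/c_\theta,\qquad c_\theta=\max_x g_\theta(x)=\frac1\theta\ln\bigl(1+\theta(1-\theta)^{(1-\theta)/\theta}\bigr).
\]
This is $e\ln(1/\delta)$ when $\theta\to0$, where the trading window opens around time $1/e$, and it is $\log_2(1/\delta)$ when $\theta=1$. A constant factor below the threshold, the ratio is at most $\delta^{\Omega(1)}$. For small $\theta$ it is already about $0.72$ at twice the threshold. It tends to $1$ as $z/L$ grows, so a loss that is exponentially small in $z$ suffices for nearly all of the gain from trade.

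The hard markets have very small margins, so we next assume that every profitable trade gains at least a known amount $\gamma\le1/4$. With $\delta=0$ this does not help: the ratio is zero for every $z$. With $\delta>0$ it changes the answer, because the expected gain from rare trades can pay for the risk of more frequent ones. When $\Lambda=\ln(1/\delta)/\ln(1/\gamma)$ tends to infinity, the optimal ratio is
\[
\Bigl(1-\frac{z^*}{z}\Bigr)_+\pm o(1),\qquad z^*=\frac{L}{\ln\Lambda}
\]
(Theorems~\ref{thm:widehard} and~\ref{thm:widealg}). For a fixed margin the threshold is thus asymptotically $\ln(1/\delta)/\ln\ln(1/\delta)$. When $\Lambda$ is a constant larger than $1$, our results determine the threshold only up to a constant factor.

\section{Related Work}

The closest work is \cite{KL}. We use its model, and we follow it in learning two prices from a sample and in ending purchases before the sequence ends. Later work on the secretary version has concerned welfare; Chen et al.\ \cite{CHWXY} settled the case of one seller. We know of no earlier quantitative trade-off between loss and gain from trade for an intermediary that has neither stock nor a prior.

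Initial stock also matters when distributions are known. Correa et al.\ \cite{CCD} introduced trading prophets, and Azar et al.\ \cite{ABLV} showed that one initial item overcomes their impossibility result for non-identical distributions. For distinct buying and selling prices, Aggarwal et al.\ \cite{AGWZ} showed that no finite ratio is possible without stock. They obtained $1-O(\log B_0/\sqrt{B_0})$ for i.i.d.\ requests with $B_0$ initial items. Chen et al.\ \cite{CHWY} obtained half of the prophet's gain from trade without stock, when all values come from one known distribution.

Guarantees that improve with the number of efficient trades go back to McAfee \cite{McAfee}. Colini-Baldeschi et al.\ \cite{CGKLT} gave such a guarantee for a fixed price in the offline Bayesian setting, and Feldman and Gonen \cite{FG} gave one for random arrivals. These mechanisms match agents directly and are never left holding an item.

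Trading a very small worst-case loss against performance on good inputs is a theme in prediction with expert advice \cite{EKMW,KP}. Our purchase rule is a confidence bound for sampling without replacement that holds at all times; see \cite{WR} for general bounds of this kind. Our impossibility proofs use a change of measure in the manner of Lai and Robbins \cite{LR}.

\section{Model and Notation}

A \emph{market} consists of buyers $b^1>\dots>b^n$ and sellers $s^1<\dots<s^n$, with $2n$ distinct values in $[0,1]$. Its \emph{volume} $z$ is the number of indices with $b^i>s^i$, and $\OPT=\sum_{i\le z}(b^i-s^i)$. It has \emph{margin} $\gamma$ if $b^i>s^j$ always implies $b^i\ge s^j+\gamma$.

The agents arrive in uniformly random order. The algorithm knows $n$ and starts with no items. It sees whether the next agent is a buyer or a seller, posts a price or declines, and then learns the value. It can sell only items that it has in stock. Its gain from trade, $\GFT$, is the total value of the buyers it sold to minus the total value of the sellers it bought from. For $\rho:\{0,\dots,n\}\to[0,1]$, the algorithm is \emph{$(\rho,\delta)$-competitive} on a class of markets if
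\[
\E[\GFT]\ \ge\ \rho(z)\,\OPT-\delta
\]
for every market in the class. We take $0<\delta\le1/4$ unless stated otherwise. Ratios are discussed only for $z\ge1$.

As in \cite{Bruss}, we give the agents independent uniform arrival times in $[0,1]$. An algorithm can simulate these by sorting $2n$ uniform numbers. Let $B_r(x)$ and $S_r(x)$ count the arrivals by time $x$ among the $r$ highest buyers and the $r$ lowest sellers. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that
\begin{equation}\label{eq:dkw}
\Pr\Bigl[\sup_x|B_r(x)-rx|>\xi r\Bigr]\le2e^{-2\xi^2r},
\end{equation}
and likewise for $S_r$. For $m\le v\le n$ let
\[
F(v,m)=\ln\binom nm-\ln\binom vm .
\]
Then $e^{-F(v,m)}$ is the probability that $m$ given buyers are all among the first $v$ buyers to arrive.

\section{Arbitrary Margins}

In this section $o(1)$ denotes a term that vanishes as $\delta\to0$, uniformly in $n$ and $z$. We begin with two facts about $g_\theta$.

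\begin{lemma}\label{lem:g}
The function $g_\theta$ is concave, and its maximum $c_\theta$ lies in $[1/e,\ln2]$ and is given by the formula in the introduction. For all $\lambda$ and all $\eta\ge0$,
\[
\Phi_\theta(\lambda+\eta)\ge\Phi_\theta(\lambda)-3\sqrt\eta .
\]
In particular, $\Phi_\theta(\eta)\ge1-3\sqrt\eta$.
\end{lemma}
\begin{proof}
We have $g_\theta(0)=g_\theta(1)=0$ and $g_\theta''(x)=-1/(x(1-\theta x))$. Comparing second derivatives gives $g_0\le g_\theta\le g_1=H$. With $a=H(\theta)/\theta$, the maximum of $H(u)-au$ is $\ln(1+e^{-a})$. It is attained at $u=1/(1+e^a)\le e^{-a}\le\theta$, which gives the formula for $c_\theta$.

Since $g_\theta''\le-1$, two points at distance $d$ on the same side of the maximizer have values that differ by at least $d^2/2$. So $\{\lambda\le g_\theta<\lambda+\eta\}$ has length at most $2\sqrt{2\eta}$.
\end{proof}

\begin{lemma}\label{lem:F}
For every $\eta\in(0,1)$ there are $\xi_0>0$ and $z_0$ with the following property. If $z_0\le z\le n$ and $\eta\le x\le1$, and the integers $m\le v\le n$ satisfy $|m-xz|\le5\xi_0z$ and $|v-xn|\le\xi_0n$, then
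\[
|F(v,m)-z\,g_\theta(x)|\le\eta z .
\]
\end{lemma}
\begin{proof}
Write $H(u)=u\ln(1/u)+u\,k(u)$, where $k(u)=-(1-u)\ln(1-u)/u$ extends continuously to $[0,1]$. For $1\le m\le a$ we have \cite[Ch.~10, Lemma~7]{MS}
\[
aH(m/a)-\tfrac12\ln(8m)\le\ln\tbinom am\le aH(m/a).
\]
Take $\xi_0\le\eta/10$, and put $y=m/z$ and $w=v/n$. Up to an error of $\frac12\ln(16z)$, the quantity $F(v,m)$ equals $z\,\Gamma(\theta,y,w)$, where
\[
\Gamma(\theta,y,w)=y\bigl[\ln(1/w)+k(\theta y)-k(\theta y/w)\bigr].
\]
The function $\Gamma$ is uniformly continuous on the compact set given by $0\le\theta\le1$, $0\le y\le2$, $\eta/2\le w\le1$ and $\theta y\le w$. This set contains both $(\theta,y,w)$ and $(\theta,x,x)$, and $\Gamma(\theta,x,x)=g_\theta(x)$.
\end{proof}

The algorithm $A(\mu,\delta)$ has an integer parameter $\mu\ge2$ and works as follows.
\begin{enumerate}
\item Decline all agents until the $\mu$-th highest buyer value seen, $p$, and the $\mu$-th lowest seller value seen, $q$, both exist and satisfy $p>q$. Fix $p$ and $q$ from then on.
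\item Offer $p$ to every later buyer, provided that an item is in stock.
\item When a later seller arrives, let $h$ be the stock, $v$ the number of buyers seen, and $m$ the number of those with value at least $p$. Offer $q$ if and only if
\begin{equation}\label{eq:test}
\binom{m+h}{m}e^{-F(v,m)}\le\frac{\delta}{(m+h+1)^4}.
\end{equation}
\end{enumerate}
The sampling phase ends if and only if $z\ge\mu$. In that case we write $p=b^I$ and $q=s^J$. We first bound the risk.

\begin{lemma}\label{lem:unsold}
On every market, the expected number of unsold items is at most $\delta$.
\end{lemma}
\begin{proof}
For $m\ge1$ and $h\ge0$, let $v(m,h)$ be the largest $v$ that satisfies \eqref{eq:test}, if there is one. Let $E_{m,h}$ be the event that at least $m$ of the $\min(m+h,n)$ highest buyers are among the first $v(m,h)$ buyers. By a union bound, $\Pr[E_{m,h}]\le\delta/(m+h+1)^4$.

Suppose that an item is unsold, and let $(v,m,h)$ be the state at the last purchase. At most $h+1$ items are unsold. The stock never ran out after this purchase, so all $I-m$ later buyers above $p$ were served. Hence $I\le m+h$. As $v\le v(m,h)$, the event $E_{m,h}$ holds. The expected number of unsold items is therefore at most
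\[
\sum_{m\ge1,\,h\ge0}\frac{(h+1)\delta}{(m+h+1)^4}=\delta\sum_{r\ge2}\frac{r(r-1)}{2r^4}\le\delta.\qedhere
\]
\end{proof}

Every sale is profitable, so $\E[\GFT]\ge-\delta$. The next lemma reduces the rest of the analysis to counting sales.

\begin{lemma}\label{lem:value}
Let $z\ge\mu$ and let $T$ be the number of sales. Then
\[
\E[\GFT]\ge\E\Bigl[\frac{T}{\max(I,J,z)}\Bigr]\OPT-\delta .
\]
\end{lemma}
\begin{proof}
Pair the $i$-th sale with the $i$-th purchase. By Lemma~\ref{lem:unsold}, the unpaired purchases cost at most $\delta$ in expectation.

Condition on $I$, on $J$, and on the positions of all agents other than $b^1,\dots,b^{I-1}$ and $s^1,\dots,s^{J-1}$. Condition also on which of the remaining positions hold buyers. Fewer than $\mu$ of these $I-1$ buyers arrive during sampling, so permuting them never changes the $\mu$-th highest buyer value seen during that phase. The same holds for the $J-1$ sellers. Such permutations thus preserve the end of sampling, the two prices, and the positions of all trades. So both groups are uniformly permuted, and the paired trades have conditional expected gain $T(\bar b-\bar s)$. Here $\bar b$ and $\bar s$ are the average values of the two groups.

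Let $D=\max(I,J,z)$. The numbers $b^i-p$ are decreasing in $i$ and positive for $i<I$. We claim that
\[
\bar b-p\ge\frac1D\sum_{i\le z}(b^i-p).
\]
If $I-1\ge z$, this follows by dropping positive terms. Otherwise $\bar b-p$ is nonnegative and at least the average of the first $z$ terms, which also suffices. In the same way, $p-\bar s\ge\frac1D\sum_{i\le z}(p-s^i)$. Adding the two bounds gives $\bar b-\bar s\ge\OPT/D$.
\end{proof}

\begin{lemma}\label{lem:perf}
For every $\epsilon\in(0,1)$ there is $\mu_0$ such that, for all $\mu\ge\mu_0$ and all $\delta$, on every market with $z\ge\mu$ the algorithm $A(\mu,\delta)$ satisfies
\[
\E[\GFT]\ge\bigl(\Phi_\theta(L/z)-\mu/z-\epsilon\bigr)_+\OPT-\delta .
\]
\end{lemma}
\begin{proof}
We may assume that $\mu/z\le1-\epsilon$. Let $\eta=(\epsilon/20)^2$. Choose $\xi\le\min(\eta,\xi_0)$ with $2H(10\xi)\le\eta/2$, where $\xi_0$ comes from Lemma~\ref{lem:F}. We take $\mu$ large in terms of $\xi$ and $\eta$.

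\paragraph{The prices are accurate.}
Put $t_\pm=(1\pm\xi)\mu/z\le1$, $z_-=\lfloor(1-3\xi)z\rfloor$ and $z_+=\lceil(1+3\xi)z\rceil$. Consider the conditions
\[
B_z(t_-)<\mu\le B_z(t_+),\qquad B_{z_-}(t_+)<\mu,\qquad B_{z_+}(t_-)\ge\mu\ \text{ (if $z_+\le n$)},
\]
together with the same conditions for sellers. Each of these binomial variables has mean at most $2\mu$, and its mean is on the required side of $\mu$ by at least $\xi\mu$. By Chebyshev's inequality, each condition fails with probability at most $2/(\xi^2\mu)$. We also require that $B_z$, $S_z$ and $B_n$ satisfy the deviation bound in \eqref{eq:dkw}. For large $\mu$ all of this holds with probability at least $1-\eta$, and we assume it from now on.

Sampling does not end by time $t_-$, since that would give $p\le b^{z+1}<s^{z+1}\le q$. It has ended by time $t_+$, since $b^z>s^z$. The remaining conditions then give $z_-<I,J\le z_+$, so $|I-z|,|J-z|\le4\xi z$. Consequently, for all $x$,
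\begin{equation}\label{eq:flow}
|B_I(x)-xz|\le5\xi z,\qquad |S_J(x)-xz|\le5\xi z .
\end{equation}

\paragraph{The stock stays small.}
Since the last moment at which the stock was empty, every buyer above $p$ has been served. The stock is therefore at most the increase of $S_J-B_I$ over some time interval. By \eqref{eq:flow}, it never exceeds $20\xi z$.

\paragraph{The test passes throughout a window.}
Let $W$ be the interval of times $x>\max(\eta,t_+)$ with $g_\theta(x)\ge L/z+2\eta$. At such a time $m=B_I(x)$ and $v=B_n(x)$, so Lemma~\ref{lem:F} gives $F(v,m)\ge L+\eta z$. Moreover $m+h+1\le2z$, and so
\[
\binom{m+h}{h}(m+h+1)^4\le e^{2zH(10\xi)}(2z)^4\le e^{\eta z}.
\]
Thus \eqref{eq:test} holds, and we buy from every seller below $q$ who arrives in $W$.

By \eqref{eq:flow} there are at least $z(|W|-10\xi)$ such sellers, and all but $20\xi z$ of the items are sold. Hence $T/\max(I,J,z)\ge|W|-34\xi$. By Lemma~\ref{lem:g},
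\[
|W|\ge\Phi_\theta(L/z)-3\sqrt{2\eta}-\eta-\mu/z-\xi .
\]
Including the failure probability $\eta$, the error terms add up to at most $5\sqrt\eta+37\eta\le\epsilon$. Lemma~\ref{lem:value} completes the proof.
\end{proof}

\begin{theorem}\label{thm:alg}
The algorithm $A(\lceil\sqrt L\rceil+1,\delta)$ is $(\rho,\delta)$-competitive on all markets, with
\[
\rho(z)\ge\Phi_{z/n}(L/z)-o(1).
\]
With probability at least $1-\delta$, it resells every item that it buys, at a higher price.
\end{theorem}
\begin{proof}
If $\Phi_\theta(L/z)>0$, then $z\ge L$ by Lemma~\ref{lem:g}. In that case $\mu/z=o(1)$ and Lemma~\ref{lem:perf} applies. Otherwise we need only $\E[\GFT]\ge-\delta$. This bound and the last claim follow from Lemma~\ref{lem:unsold}.
\end{proof}

We now show that no algorithm does better. Fix $1\le z\le n$ and $\gamma\le1/4$. For $0\le r\le z$, the market $M_r$ consists of
\begin{itemize}
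\item $z$ \emph{cheap} sellers of value $1/3$ and $n-z$ sellers of value $1$;
\item $r$ \emph{high} buyers of value $1/3+\gamma$ and $n-r$ buyers of value $0$.
\end{itemize}
To make the values distinct, we move each buyer up and each seller down by an independent uniform amount in $[0,\delta/(2n)]$. Then $M_r$ has margin $\gamma$, volume $r$, and $\OPT\ge r\gamma$. We write $\E_r$ for expectation in $M_r$, including the perturbation.

Fix an algorithm, which may be randomized and may see each value before deciding. We say that the process is in \emph{state} $(v,m)$ when exactly $v$ buyers have arrived and $m$ of them are high. Let $a(v,m)$ be the expected number of purchases from cheap sellers in this state, given that the state is reached. It is the same in all markets $M_r$ in which the state can be reached. Indeed, given that it is reached, everything observed before the next buyer has the same distribution in all of them.

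Let $Q_r(m)$ be the expected number of cheap purchases in $M_r$ made when exactly $m$ high buyers have arrived. The purchases counted by
\begin{equation}\label{eq:R}
R_m:=Q_m(m)=\sum_v a(v,m)\,e^{-F(v,m)}
\end{equation}
come after the last high buyer. Let $X$ be the number of cheap items that are resold to high buyers.

\begin{lemma}\label{lem:hard}
If the algorithm is $(\rho,\delta)$-competitive on markets of margin $\gamma$, then for $0\le m\le r\le z$,
\[
Q_r(m)\le\binom rm R_m,\qquad R_r\le6\delta+3\gamma\,\E_r[X],\qquad z\rho(z)\le\E_z[X]+2\delta/\gamma .
\]
\end{lemma}
\begin{proof}
By a union bound, $M_r$ reaches state $(v,m)$ with probability at most $\binom rm e^{-F(v,m)}$. This gives the first inequality.

The perturbation changes $\GFT$ by at most $\delta$. At the unperturbed values, an item counted by $X$ contributes $\gamma$. A cheap item bought after the last high buyer contributes $-1/3$, and every other item contributes at most $0$. Hence
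\[
\gamma\,\E_r[X]-R_r/3\ge\rho(r)\,r\gamma-2\delta,
\]
which gives the other two inequalities.
\end{proof}

\begin{theorem}\label{thm:hard}
Every algorithm that is $(\rho,\delta)$-competitive on all markets satisfies
\[
\rho(z)\le\Phi_{z/n}(L/z)+o(1).
\]
Moreover, for every $\beta\in(0,1)$ there is $c>0$ such that, for all sufficiently small $\delta$, we have $\rho(z)\le\delta^c$ whenever $1\le z\le(1-\beta)L/c_{z/n}$.
\end{theorem}
\begin{proof}
If $z>L^2$, then $\Phi_\theta(L/z)\ge1-3/\sqrt L$ and there is nothing to prove. So let $z\le L^2$. Fix $\eta\le1/100$ and take $\gamma=\delta^{1-\eta}$. As $X\le z$, Lemma~\ref{lem:hard} gives
\[
R_m\le9z\gamma\quad(0\le m\le z),\qquad \rho(z)\le\E_z[X]/z+2\delta^\eta .
\]
We bound $X$ by the number of cheap purchases in $M_z$. If $z\le L/2$, their expected number is at most $2^z\cdot9z\gamma\le9z\sqrt\delta$, and both claims follow. So assume that $\lambda:=L/z<2$.

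Call a state \emph{exposed} if $F(v,m)\le(1-2\eta)L$. By \eqref{eq:R}, the expected number of cheap purchases in exposed states is at most
\[
\sum_{(v,m)\text{ exposed}}a(v,m)\le e^{(1-2\eta)L}\sum_{m\le z}R_m\le9z(z+1)\delta^\eta .
\]
For the other states, take $\xi=\min(\eta,\xi_0)$ with $\xi_0$ from Lemma~\ref{lem:F}. Let $\mathcal E$ be the event that $B_z$, $S_z$ and $B_n$ satisfy the deviation bound in \eqref{eq:dkw}. It fails with probability at most $6\delta^{\xi^2}$. On $\mathcal E$, if the state at a time $x\ge\eta$ is not exposed, then
\begin{equation}\label{eq:window}
g_\theta(x)\ge(1-2\eta)\lambda-\eta\ge\lambda-5\eta .
\end{equation}
On $\mathcal E$, at most $z(\Phi_\theta(\lambda-5\eta)+2\xi)$ cheap sellers arrive at times that satisfy \eqref{eq:window}, and at most $2\eta z$ arrive before time $\eta$. By Lemma~\ref{lem:g},
\[
\rho(z)\le\Phi_\theta(\lambda)+3\sqrt{5\eta}+4\eta+o(1).
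\]
Since $\eta$ can be arbitrarily small, this proves the first claim.

For the second claim we have $z\le eL$ and $\lambda\ge c_\theta+\beta/e$. With $\eta=\min(\beta/15,1/100)$, no time satisfies \eqref{eq:window}. On $\mathcal E$, purchases before time $\eta$ have $m\le2\eta z$. The expected number of cheap purchases with such $m$ is at most
\[
\sum_{m\le2\eta z}\binom zm R_m\le e^{zH(2\eta)}\cdot9z\gamma\le9z\sqrt\delta,
\]
because $eH(0.02)<0.27$. Altogether,
\[
\rho(z)\le9(z+1)\delta^\eta+9\sqrt\delta+6\delta^{\xi^2}+2\delta^\eta\le\delta^c
\]
for a suitable $c>0$ and all small $\delta$.
\end{proof}

\section{Wide Margins}

We now restrict attention to markets with a known margin $\gamma\le1/4$, and put
\[
G=\ln(1/\gamma),\qquad\Lambda=L/G,\qquad z^*=L/\ln\Lambda .
\]
In this section $o(1)$ denotes a term that vanishes as $\Lambda\to\infty$, uniformly in $n$, $z$ and $\gamma$. Note that $L\ge\Lambda$.

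In the proof of Theorem~\ref{thm:hard}, the gains were too small to matter. Here they can offset losses, but each gain requires an earlier purchase whose risk must itself be paid for. This limits how quickly the algorithm can grow bold.

\begin{theorem}\label{thm:widehard}
Every algorithm that is $(\rho,\delta)$-competitive on markets of margin $\gamma$ satisfies
\[
\rho(z)\le(1-z^*/z)_++o(1).
\]
In particular, a $(\rho,0)$-competitive algorithm on these markets has $\rho(z)=0$ for all $z\ge1$.
\end{theorem}
\begin{proof}
If $z>L/3$, then $z^*/z\le3/\ln\Lambda$ and the bound is trivial. So let $z\le L/3$. An item counted by $X$ is bought before the last high buyer arrives, so Lemma~\ref{lem:hard} gives
\[
R_r\le6\delta+3\gamma\sum_{m<r}\binom rm R_m .
\]
Let $t=\ln(1+1/(6\gamma))$, so that $3\gamma(e^t-1)=1/2$. As $\gamma\le1/4$, we have $G/3\le t\le G$. The numbers $u_r=R_rt^r/r!$ satisfy
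\[
u_r\le6\delta e^t+3\gamma\sum_{m<r}u_m\frac{t^{r-m}}{(r-m)!}\le6\delta e^t+\frac12\max_{m<r}u_m .
\]
By induction, $u_r\le12\delta e^t\le12e^{G-L}$. Therefore
\[
Q_z(m)\le\frac{z^m}{m!}R_m\le12e^{G-L}(z/t)^m\le12e^{G-L}\Lambda^m .
\]
Fix $\epsilon\in(0,1)$. The sum of $Q_z(m)$ over $m\le(1-\epsilon)z^*$ is at most $12(L+1)e^{G-\epsilon L}=o(1)$. All other cheap items are bought after more than $(1-\epsilon)z^*$ high buyers have passed. Hence
\[
\E_z[X]\le\bigl(z-(1-\epsilon)z^*\bigr)_++o(1).
\]
Since $\delta/\gamma=o(1)$, Lemma~\ref{lem:hard} gives $\rho(z)\le(1-z^*/z)_++\epsilon+o(1)$.

For the last claim, fix $z$ and $\gamma$ and let $\delta\to0$.
\end{proof}

To match this bound, we mix the algorithm $A$ with a ladder of small algorithms, each of which buys at most one item. Whenever a rung could lose anything, the expected gain of the rung below covers its expected loss. The top rung pays for $A$, which can then run with a risk far larger than $\delta$.

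Fix $\epsilon\in(0,1/2)$ and set
\[
d=\lceil G+\ln L\rceil,\qquad\Delta=(1-\epsilon)d\ln\Lambda,\qquad K=\lceil L/\Delta\rceil .
\]
For $0\le j\le K$ define
\[
m_j=\lceil\epsilon z^*\rceil+jd,\qquad\psi_j=\epsilon z^*+(K-j)\Delta,\qquad y_j=e^{-\psi_j/m_j},\qquad x_j=y_je^{-1/m_j}.
\]
For $0\le j<K$, \emph{rung $j$} is the following algorithm.
\begin{enumerate}
\item Observe the agents until time $x_j$. If fewer than $m_j$ buyers have arrived, stop. Otherwise let $p$ be the $m_j$-th highest buyer value seen.
\item Offer $p$ to sellers until one accepts or time $y_j$ is reached.
\item If an item was bought, offer it at price $p$ to later buyers until it is sold.
\end{enumerate}
With probability $\epsilon$, the full algorithm runs a uniformly random rung. Otherwise it runs $A(m_K,\delta')$, where $\delta'=(\epsilon/K)e^{-\psi_K}$.

We record some estimates. We have $d\le3\max(G,\ln L)$, and $L/\ln L\ge\Lambda/\ln\Lambda$ when $\Lambda\ge e$. So, for $\Lambda$ large in terms of $\epsilon$,
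\begin{equation}\label{eq:est}
\frac{z^*}{d}\ge\frac{\Lambda}{3\ln^2\Lambda},\qquad z^*\le m_K\le(1+4\epsilon)z^*\le L,\qquad L\le\psi_0\le3L,\qquad\ln\frac1{\delta'}\le2\epsilon z^* .
\end{equation}
Here the last three estimates use the first, together with $K\le L+1$. Let $r$ be the number of buyers above the cheapest seller, and note that $r\ge z$.

\begin{lemma}\label{lem:rung}
Let $\Lambda$ be large in terms of $\epsilon$. On a market of margin $\gamma$, rung $j$ makes no trade if $r<m_j$. Its expected gain from trade is always at least $-e^{-\psi_j}$, and it is at least $e^{-\psi_{j+1}}-e^{-\psi_j}$ if $r\ge m_{j+1}$.
\end{lemma}
\begin{proof}
We drop the index $j$. If $r<m$, then $p\le b^m<s^1$ whenever $p$ exists, so no seller accepts. If an item is left unsold, then the $m$ highest buyers all arrived by time $y$. This has probability at most $y^m=e^{-\psi}$, and the loss is at most $1$. A completed trade gains at least $\gamma$.

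Now let $r\ge m+d$. A trade is completed if the following three things happen:
\begin{itemize}
\item exactly $m$ of the $m+d$ highest buyers arrive by time $x$, and they are not the $m$ highest;
\item the other $d$ arrive after time $y$;
\item the cheapest seller arrives between $x$ and $y$.
\end{itemize}
Indeed, then $p\ge b^{m+d}>s^1$, and one of the late buyers is above $p$. There are $\binom{m+d}{d}-1\ge(m/d)^d$ choices for the early buyers. We also have $x^m=e^{-\psi-1}$, $y-x\ge y/(2m)$, and $m(1-y)\ge\frac12\min(m,\psi)\ge\epsilon z^*/2$. So completed trades contribute at least
\[
\gamma\Bigl(\frac md\Bigr)^dx^m(1-y)^d(y-x)\ \ge\ e^{-\psi}\exp\Bigl(d\ln\frac{\epsilon z^*}{2d}-G-1-\ln(2m)-\frac\psi m\Bigr).
\]
By \eqref{eq:est}, $G+1+\ln(2m)\le2d$ and $\psi/m\le(3\ln\Lambda)/\epsilon\le3d/\epsilon$. The argument of the last exponential is therefore at least
\[
d\Bigl(\ln\frac{\epsilon\Lambda}{6\ln^2\Lambda}-2-\frac3\epsilon\Bigr)\ge(1-\epsilon)d\ln\Lambda=\Delta .
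\]
Since $\psi_{j+1}=\psi_j-\Delta$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:widealg}
There is a randomized posted-price algorithm that is $(\rho,\delta)$-competitive on markets of margin $\gamma$, with
\[
\rho(z)\ge(1-z^*/z)_+-o(1).
\]
\end{theorem}
\begin{proof}
The bounds of Lemma~\ref{lem:rung} telescope. Summed over all rungs, the expected gains are at least $-e^{-\psi_0}$ on every market, and at least $e^{-\psi_K}-e^{-\psi_0}$ if $r\ge m_K$. Each rung is run with probability $\epsilon/K$, and $e^{-\psi_0}\le\delta$. So the ladder contributes at least $-\delta$ always, and at least $\delta'-\delta$ if $r\ge m_K$.

If $z<m_K$, then $A$ makes no trade, and $\E[\GFT]\ge-\delta$. In this case we take $\rho(z)=0$, and \eqref{eq:est} gives $(1-z^*/z)_+\le4\epsilon$.

If $z\ge m_K$, then $r\ge m_K$ and $\ln(1/\delta')/z\le2\epsilon$. By Lemmas~\ref{lem:g} and~\ref{lem:perf}, the algorithm $A$ contributes at least
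\[
(1-\epsilon)\bigl(1-3\sqrt{2\epsilon}-m_K/z-\epsilon\bigr)_+\OPT-\delta' .
\]
The ladder cancels the term $\delta'$, and $m_K/z\le z^*/z+4\epsilon$.

In both cases the algorithm is $(\rho,\delta)$-competitive with $\rho(z)\ge(1-z^*/z)_+-O(\sqrt\epsilon)$. It remains to let $\epsilon$ tend to zero slowly as $\Lambda$ grows.
\end{proof}

When $\Lambda$ is bounded, Theorem~\ref{thm:alg} still applies. So does Theorem~\ref{thm:widehard}, with the larger margin $\delta^{1/\Lambda_0}$ for a large constant $\Lambda_0$. Thus for every margin $\gamma\le1/4$ and all small $\delta$, the volume needed for a ratio of $1/2$ is $\Theta\bigl(L/\ln(2+\Lambda)\bigr)$.

\begin{thebibliography}{99}
\bibitem{AGWZ} G. Aggarwal, A. Gupta, Y. Wang and M. Zhao. Asymmetric trading prophets. arXiv:2607.01516, 2026.
\bibitem{ABLV} Y. Azar, N. Buchbinder, R. Levin and O. Vardi. Trading prophets with initial capital. arXiv:2510.16516, 2025.
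\bibitem{Bruss} F. T. Bruss. A unified approach to a class of best choice problems with an unknown number of options. \emph{Annals of Probability} 12, 1984.
\bibitem{CHWXY} X. Chen, X. Hu, C. Wang, Y. Xiong and Q. Ye. Online trading as a secretary problem variant. arXiv:2604.15933, 2026.
\bibitem{CHWY} X. Chen, X. Hu, C. Wang and Q. Ye. Optimal prophet inequalities for gain from trade. arXiv:2609.30742, 2026.
\bibitem{CGKLT} R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi and S. Turchetta. Fixed price approximability of the optimal gain from trade. \emph{WINE}, 2017.
\bibitem{CCD} J. Correa, A. Cristi, P. D\"utting, M. Hajiaghayi, J. Olkowski and K. Schewior. Trading prophets. \emph{EC}, 2023.
\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning} 72, 2008.
\bibitem{FG} M. Feldman and R. Gonen. Online truthful mechanisms for multi-sided markets. arXiv:1604.04859, 2016.
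\bibitem{KP} M. Kapralov and R. Panigrahy. Prediction strategies without loss. \emph{NIPS}, 2011.
\bibitem{KL} E. Koutsoupias and P. Lazos. Online trading as a secretary problem. \emph{SAGT}, 2018. arXiv:1812.11149.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6, 1985.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1990.
\bibitem{McAfee} R. P. McAfee. A dominant strategy double auction. \emph{Journal of Economic Theory} 56, 1992.
\bibitem{WR} I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. \emph{NeurIPS}, 2020.
\end{thebibliography}

\end{document}
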